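# Exact Sampling, Regeneration and Tightness Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a positive recurrent Harris chain whose regeneration epochs can be observed. Blanchet and Meng (2005) sample exactly from its stationary distribution when a summable bound on the tail of the regeneration time is known. We allow countably many types of regeneration, each recurrent and observable. We show that it suffices to know a tail bound, tending to zero at any rate, for the type and age of the current cycle in steady state. With one type, this replaces the summable bound by a uniform integrability bound. For an unknown irreducible positive recurrent chain on the positive integers, it gives an exact sampler from a tail bound on the stationary distribution alone. In these two cases we also prove converses, for procedures that only read a trajectory and for prior bounds that hold with some slack. A family of moment bounds permits exact sampling only if it implies our condition. The truncated mean cost of our algorithm is optimal up to a constant factor in the first case. In the second, under a polynomial tail bound, its cost has the optimal critical moment exponent.

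## 1 Introduction

Let $X=(X_n:n\ge0)$ be a positive recurrent Harris chain on a Polish space $\mathcal X$, with kernel $P$ and stationary distribution $\pi$. Let $\mathcal I$ be a known index set, either $\{1,\dots,d\}$ or $\mathbb N=\{1,2,\dots\}$. We work under two conditions.

1. There are measurable functions $s_i\ge0$ and probability measures $v_i$ such that
$$P(x,\cdot)\ge\sum_{i\in\mathcal I}s_i(x)\,v_i(\cdot)\qquad\text{for all }x.$$
2. $\pi(s_i)=\int s_i\,d\pi>0$ for every $i\in\mathcal I$.

By the splitting construction of Nummelin (1978), a step from $x$ is drawn from $v_i$ with probability $s_i(x)$. We call this a *regeneration of type $i$*. Regenerations cut the path into *cycles*. The type of a cycle is that of the regeneration which starts it, and $\tau$ denotes its length. We assume that the path can be simulated and that the epochs and types of its regenerations can be observed. The algorithm does not otherwise use $P$, $s_i$ or $v_i$.

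Two cases are of particular interest. The first is that of *one type*, which includes the usual small set condition $s_1=\lambda1_C$. The second is that of an irreducible *countable chain*, with $s_i(x)=P(x,i)$ and $v_i$ the unit mass at $i$. There every cycle has length one and its type is its state.

For one small set, Theorem 1 of Blanchet and Meng (2005) gives an exact sampler from $\pi$ provided that one knows a bound
$$P(\tau>k)\le c\,g(k),\qquad \sum_k g(k)<\infty. \tag{1}$$
They obtain (1) from moments of $\tau$ of order greater than one, and they show that their algorithm has infinite mean cost.

Let $\Theta$ and $T$ be the type and the age of the current cycle in steady state. Our main result, Theorem 2, replaces (1) by any known tail bound on $(\Theta,T)$ that tends to zero. It has the following consequences and converses.

i) With one type, any uniform integrability bound on $\tau$ suffices. This contains (1). It also covers $E(\tau\log\tau)\le1$, which implies no bound of the form (1).

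ii) For a countable chain, any tail bound on $\pi$ suffices, for example a bound on its mean. The chain may mix arbitrarily slowly. On general spaces, a tail bound on $\pi$ and local minorization constants can take the place of a drift condition (Proposition 7).

iii) Suppose that the prior information consists of upper bounds on expectations of non-negative functions, of $\tau$ in case i) or of the stationary state of a countable chain in case ii). If these bounds can be met with slack, then our condition is necessary as well as sufficient (Theorem 3).

iv) At every chain that satisfies the given tail bound with slack, the truncated mean cost with one type is optimal up to a constant factor (Theorem 4). For countable chains the upper and lower bounds differ by a logarithmic factor in the time scale (Theorem 5).

The converses in iii) and iv) concern procedures that read a trajectory, as ours and that of Blanchet and Meng do. In the settings of iv), no such procedure has finite mean cost.

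The problem goes back to Asmussen, Glynn and Thorisson (1992). They showed that exact sampling is possible for an unknown irreducible chain on a known finite set, and impossible for the class of all countable chains. Lovász and Winkler (1995) and Propp and Wilson (1998) gave faster algorithms for finite chains. The cost of the latter is of the order of the cover time. Theorem 2 contains this finite-state result, up to the constant, as well as the theorem of Blanchet and Meng.

Flegal and Herbei (2012) implemented the Blanchet–Meng algorithm under a geometric drift condition. Lee, Doucet and Łatuszyński (2014) obtained finite mean cost for uniformly ergodic chains with an atom. The dominated coupling constructions of Kendall (2004) and Connor and Kendall (2007) use drift conditions and require more than a trajectory, so our lower bounds do not apply to them.

We borrow several ideas. Acceptance/rejection through a Bernoulli factory (Keane and O'Brien (1994)) is the method of Blanchet and Meng. Our subroutine is a weighted form of the cover-time algorithm of Propp and Wilson (1998), which rests on coupling from the past (Propp and Wilson (1996)). Partitions into small sets were used by Murdoch and Green (1998). The lower bounds hide stationary mass in rare cycles, in the spirit of Asmussen, Glynn and Thorisson; see also Jacob and Thiery (2015).

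Section 2 presents the algorithm. Section 3 proves the converses. Section 4 derives our hypothesis from minorization and drift conditions.

## 2 A Regeneration Algorithm Based on Tightness

We start the path at a regeneration of type 1, discarding any initial segment. Regenerations of type 1 cut the path into iid *tours*, each made of one or more cycles. Write $P_i$ for the law of a cycle of type $i$, and put
$$m=\Big(\sum_i\pi(s_i)\Big)^{-1},\qquad \alpha_i=m\,\pi(s_i).$$
By the regenerative formula for $\pi$, a tour has mean length $1/\pi(s_1)$ and contains on average $\alpha_i/\alpha_1$ cycles of type $i$. It therefore contains $1/\alpha_1$ cycles on average. The cycles form a Markov chain with stationary law $\mu=\sum_i\alpha_iP_i$, under which $\tau$ has mean $m$. The same formula shows that
$$\Pi(i,k,A)=\frac{\alpha_i}{m}\,P_i(\tau>k,\ X_k\in A),\qquad i\in\mathcal I,\ k\ge0, \tag{2}$$
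is a probability measure whose last marginal is $\pi$.

We call $(i,k)$ a *position*, and $(\Theta,T)$ is the position under $\Pi$. Sets and functions of positions are integrated against $\Pi$ in the obvious way. Our hypothesis is the following.

**Condition (T).** We know finite sets of positions $B_0\subset B_1\subset\cdots$ and positive numbers $\delta_j$, with $\delta_0=1$ and $\delta_{j+1}\le\delta_j/2$, such that
$$\Pi(B_j^c)\le\delta_{j+1}\qquad\text{for all }j\ge0.$$

Any known bounds $\Pi(B^c)\le\varepsilon$, with $B$ finite and $\varepsilon$ arbitrarily small, give (T) with $\delta_j=2^{-j}$. For a countable chain, (T) is simply a tail bound on $\pi$. With one type,
$$\Pi(T\ge L)=E(\tau-L)^+/m\le E(\tau-L)^+ . \tag{3}$$
Thus (1) implies (T). So does a bound $E\phi(\tau)\le M$ with $\phi\ge0$ and $\phi(k)/k\to\infty$.

Both extensions are strict. For each $k\ge2$, the law with mass $1/(k\log k)$ at $k$ and the rest at 1 satisfies $E(\tau\log\tau)\le1$, and no summable sequence dominates the tails of all these laws. Likewise, the lazy versions $(1-\varepsilon)I+\varepsilon P$ of a chain on $\mathbb N$ all have the same $\pi$, but their return times to a state are not even uniformly integrable.

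Let $D_0=B_0$ and $D_j=B_j\setminus B_{j-1}$. Then $\Pi(D_0)\ge1/2$, $\Pi(D_j)\le\delta_j$ and $\sum_j\Pi(D_j)=1$. We shall select $j$ with probability $\Pi(D_j)$ and then sample within $D_j$.

For a finitely supported function $w\ge0$ of the position, with $\Pi(w)>0$, write $\Pi_w=w\Pi/\Pi(w)$. We use the weights
$$w_0=1_{D_0},\qquad w_j=1_{D_j}+4\delta_j1_{D_0}\quad(j\ge1).$$
The small weight on $D_0$ lets us compare $\Pi(D_j)$ with $\delta_j$ using a bounded expected number of draws. Define
$$a_j=\frac{\Pi(D_j)}{4\delta_j\Pi(D_0)}\le\frac12 .$$

**Algorithm 1**

STEP 1 Draw $j\ge0$ with probability $2^{-j-1}$ and keep it with probability $2^j\delta_j$. If it is not kept, or if $D_j$ is empty, start again.

STEP 2 Accept $j$ with probability $a_j$. Otherwise return to STEP 1.

STEP 3 Make fresh draws from $\Pi_{w_j}$ until the position lies in $D_j$, and return the state.

For STEP 2 we use Theorem 1 of Huber (2016). Given $b>1$ and $\varepsilon\in(0,1)$, it provides an algorithm that turns iid Bernoulli($p$) variables into one Bernoulli($bp$) variable, for every unknown $p\in[0,(1-\varepsilon)/b]$. The expected number of inputs is at most $9.5\,b/\varepsilon$.

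We have $a_0=1/4$. For $j\ge1$, a draw from $\Pi_{w_j}$ falls in $D_j$ with probability $r_j=a_j/(1+a_j)\le1/3$, and
$$a_j=\frac{r_j}{1-r_j}=\sum_{k\ge1}2^{-k}(2r_j)^k .$$
So we draw $k\ge1$ with probability $2^{-k}$, generate $k$ independent Bernoulli($2r_j$) variables, and accept if all equal 1. With $b=2$ and $\varepsilon=1/3$, this takes at most $2\cdot57=114$ draws on average. STEP 3 is reached with probability $a_j$ and then takes $1/r_j$ draws on average, which adds at most $3/2$. Hence STEPS 2 and 3 together use at most 116 draws from $\Pi_{w_j}$ on average.

It remains to sample from $\Pi_w$. Let $F$ be a finite set of types that contains 1 and every type in the support of $w$. The *weight* of a cycle $y$ of type $i$ and length $\tau$ is
$$w(y)=\sum_{k<\tau}w(i,k)\le W,\qquad\text{where } W=\max_i\sum_kw(i,k).$$
Let $\kappa$ be the number of tours needed until every type in $F$ has appeared. Let $c(F)=E\kappa/\alpha_1$ be the mean number of cycles in these tours, which is finite by condition 2.

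The subroutine builds random maps on pairs $(y,i)$, where $y$ is a cycle and $i\in F$. Each map depends on its argument only through $i$, so it is a finite table.

**Algorithm for a Weighted Distribution (WD)**

STEP 1 Run complete tours until every type in $F$ has appeared. Let $S'$ be their total weight, and put $\theta=1/(2W+2S')$.

STEP 2 Run new tours, marking each cycle $y$ independently with probability $\theta w(y)$. First run the $\kappa$ tours needed for every type in $F$ to appear. Then continue until a further tour contains a mark.

STEP 3 For $i\in F$, let $y'$ be the first marked cycle at or after the first cycle of type $i$ in STEP 2. Let $i'$ be the type of the first cycle after $y'$ whose type is in $F$. Put $f(\cdot,i)=(y',i')$. Call $f$ *successful* if the first $\kappa$ tours contain no mark.

STEP 4 Repeat STEPS 1–3, obtaining $f_1,f_2,\dots$, until some $f_M$ is successful. A successful map is constant. Let $y$ be the cycle in the constant value of $f_1\circ\cdots\circ f_M$.

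STEP 5 If $y$ has type $i$ and states $x_0,\dots,x_{\tau-1}$, choose $k<\tau$ with probability $w(i,k)/w(y)$ and return $(i,k,x_k)$.

The type $i'$ in STEP 3 is always known, since a tour is followed by a cycle of type $1\in F$.

**Proposition 1** *Algorithm WD returns a sample from $\Pi_w$. The expected number of cycles that it reads is at most*
$$20\,c(F)+\frac{8W}{m\,\Pi(w)} .$$

**Proof.** Let $S$ be the total weight of the first $\kappa$ tours in STEP 2. Since $S$ and $S'$ are iid, $P(S\le S')\ge1/2$. Given the tours, on this event the probability of success is at least $1-\theta S\ge1/2$. The maps are iid, so $EM\le4$.

Fix $\theta$ and consider the Markov chain of cycles with their marks. When a positive recurrent chain is observed only on a set of positive stationary probability, the conditioned stationary law is invariant. Hence the successive marked cycles have invariant law
$$\rho(dy)=w(y)\,\mu(dy)/\mu(w),\qquad\text{where }\mu(w)=m\,\Pi(w).$$
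Attach to each marked cycle the next type in $F$. The resulting pairs have an invariant law $\tilde\rho$ with first marginal $\rho$, and $\tilde\rho$ does not depend on $\theta$.

Cycles with type outside $F$ are never marked. So the pair after $(y,i)$ is obtained by starting from type $i$ and taking the first marked cycle. By the strong Markov property, this is the conditional law of $f(\cdot,i)$ given $\theta$. It follows that $f(Z)\sim\tilde\rho$ whenever $Z\sim\tilde\rho$ is independent of $f$.

For such a $Z$, independent of all the maps, $f_1\circ\cdots\circ f_n(Z)$ has law $\tilde\rho$ for every $n$. On $\{M\le n\}$ it equals the value in STEP 4. Letting $n\to\infty$ gives $y\sim\rho$. By (2), STEP 5 then returns a sample from $\Pi_w$.

We turn to the cost. The mean weight of a tour is $\bar w=m\Pi(w)/\alpha_1$, and Wald's identity gives $ES=\bar wE\kappa$. Let $\sigma$ be the number of tours in STEP 2 after the first $\kappa$. Their total weight has mean $\bar wE\sigma$. We split this weight at the first mark in these tours.

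Given $\theta$, the weight up to and including the first marked cycle has mean $1/\theta$. Indeed, $\theta$ times this mean is the expected number of marks up to that cycle, which is one.

The remaining weight has mean at most $\max_{i\in F}R(i)$, where $R(i)$ is the mean weight collected from the start of a cycle of type $i$ to the end of its tour. Every $i\in F$ appears in the first $\kappa$ tours, so $R(i)\le ES$ by the strong Markov property. Therefore
$$\bar wE\sigma\le E(1/\theta)+ES=2W+3\bar wE\kappa .$$
One map thus takes at most $5E\kappa+2W/\bar w$ tours on average. By Wald's identity this is at most $5c(F)+2W/(m\Pi(w))$ cycles. Another use of Wald's identity, with $EM\le4$, gives the bound. ■

Let $F_j$ consist of 1 and the types that occur in $B_j$. Let $\ell_j$ be the largest number of positions of a single type in $B_j$, and put
$$t_j=c(F_j)+\frac{\ell_j}{m\,\delta_j}.$$
These numbers describe the cost and are not inputs to the algorithm. From now on, $\psi:[0,\infty)\to[0,\infty)$ denotes any concave nondecreasing function with $\psi(0)=0$.

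**Theorem 2** *Suppose that $X$ satisfies conditions 1 and 2, that it can be simulated with its regeneration epochs and types observed, and that (T) holds. Then Algorithm 1, with draws supplied by Algorithm WD, stops almost surely and returns an exact sample from $\pi$. The number $N$ of cycles that it reads satisfies*
$$E\psi(N)\le10^4\sum_{j:\,D_j\ne\emptyset}\delta_j\,\psi(t_j). \tag{4}$$

**Proof.** Calls to Algorithm WD use disjoint collections of complete tours, so each call is independent of the past given its weight function. Call one pass from STEP 1 a *round*. The rounds are iid, and a round accepts $j$ with probability
$$\frac{\delta_j}2\,a_j=\frac{\Pi(D_j)}{8\,\Pi(D_0)} .$$
Hence the number of rounds is geometric with mean $8\Pi(D_0)\le8$, and the accepted index has law $(\Pi(D_j):j\ge0)$. As $w_j$ is constant on $D_j$, STEP 3 samples from $\Pi(\cdot\mid D_j)$. The returned state therefore has law $\pi$.

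For $j\ge1$, the weight $w_j$ has $W\le2\ell_j$ and $\Pi(w_j)\ge2\delta_j$. For $j=0$ it has $W=\ell_0$ and $\Pi(w_0)\ge1/2$. By Proposition 1, a draw from $\Pi_{w_j}$ costs at most $20t_j$ cycles on average. By Wald's identity, a round that enters STEP 2 with index $j$ costs at most $116\cdot20\,t_j=2320\,t_j$ on average. Other rounds read no cycles.

Since $\psi$ is subadditive, Wald's identity and Jensen's inequality give
$$E\psi(N)\le8\sum_{j:\,D_j\neq\emptyset}\frac{\delta_j}{2}\,\psi(2320\,t_j)\le9280\sum_{j:\,D_j\ne\emptyset}\delta_j\,\psi(t_j).$$
■

For a finite chain we may take $B_0$ to be the whole space. Then (4) bounds $EN$ by a constant times the mean time to cover the space and return.

## 3 Necessity and Optimality

A *procedure* reads the cycles in order, starting from a regeneration of type 1, and may use independent randomization. It stops at a stopping time $N$ and returns a measurable function of what it has seen. It is *exact* for a class of chains if, for each chain in the class, $N<\infty$ almost surely and the output has law $\pi$.

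We first show that (T) cannot be weakened when the prior information is a family of moment bounds. Let $\Phi$ be any family of functions $\mathbb N\to[0,\infty)$. Let $\mathcal P$ be the set of laws $q$ on $\mathbb N$ with $q(\phi)\le1$ for all $\phi\in\Phi$. A law $p$ has *slack* $\eta\in(0,1)$ if $p(\phi)\le1-\eta$ for all $\phi\in\Phi$.

**Theorem 3** *a) Suppose that some law with finite mean has slack. Consider the chains on $\mathbb N$ with one type whose cycle length has its law in $\mathcal P$. An exact procedure for this class exists if and only if these cycle lengths are uniformly integrable.*

*b) Suppose that some law with full support has slack. Consider the irreducible positive recurrent chains on $\mathbb N$ with $\pi\in\mathcal P$. An exact procedure for this class exists if and only if their stationary laws are tight.*

*In both cases, if any procedure is exact then Algorithm 1 is exact, for a suitable choice of $B_j$ and $\delta_j$.*

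**Proof.** Sufficiency and the last assertion follow from Theorem 2, using (3) in case a).

For necessity we use the following observation. Suppose that a procedure is exact for chains $X^L$, $L\ge1$, and $X$. Suppose that for every $k$ the law of the first $k$ cycles of $X^L$ converges in total variation to that of $X$. Considering the event that $N\le k$ and the output is 1, and then letting $k\to\infty$, we get
$$\liminf_{L\to\infty}\pi_L(1)\ge\pi(1). \tag{5}$$

a) For a law $q$ with finite mean $m(q)$, the *countdown chain* moves from $x\ge2$ to $x-1$, and regenerates from 1 to a state with law $q$. Its cycle length has law $q$, and $\pi(1)=1/m(q)$.

Let $p$ have finite mean and slack $\eta$, and suppose that uniform integrability fails. Then there is $\beta>0$ such that for each $L$ some $q\in\mathcal P$ has $\beta\le\sum_{k>L}kq(k)<\infty$. Scale down the restriction of this $q$ to $(L,\infty)$ to get a measure $r_L\le q$ with first moment $\beta$. Its mass $e_L$ is at most $\beta/L$. The laws
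$$p_L=(1-\eta e_L)\,p+\eta\, r_L$$
belong to $\mathcal P$ and converge to $p$ in total variation. But $m(p_L)\to m(p)+\eta\beta$, so their countdown chains contradict (5).

b) Let $p$ have full support and slack $\eta$, and suppose that tightness fails. Then there are $\beta\in(0,1)$ and measures $r_L$ of mass $\beta$, supported on $(L,\infty)$, with $r_L(\phi)\le1$ for all $\phi\in\Phi$. Put $\pi_L=(1-\eta\beta)p+\eta r_L\in\mathcal P$.

Let $X^L$ move from $x$ to a fresh sample from $p$ with probability $(1-\eta\beta)p(x)/\pi_L(x)$, and otherwise stay at $x$. This chain is irreducible with stationary law $\pi_L$. From states $x\le L$ it moves like the chain $X$ whose rows all equal $p$. Hence (5) applies, and it is contradicted by $\pi_L(1)=(1-\eta\beta)p(1)$. ■

We next determine the cost with one type. Let $G:\{0,1,\dots\}\to(0,1]$ be nonincreasing, with $G(0)=1$ and $G(L)\to0$. Suppose that we know
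$$\Pi(T\ge L)\le G(L)\qquad\text{for all }L\ge1, \tag{6}$$
and define
$$K(n)=\min_{L\ge0}\big\{L/m+nG(L)\big\}.$$
For the lower bound, let $\mathcal X^+$ be $\mathcal X$ together with new states $1',2',\dots$. We extend $X$ to $\mathcal X^+$ by letting it count down through the new states and regenerate from $1'$. This does not change its cycles.

**Theorem 4** *a) There is a choice of $B_j$ and $\delta_j$, depending only on $G$, such that for every chain with one type that satisfies (6), Algorithm 1 has*
$$E(N\wedge n)\le12\cdot10^4\,K(n)\qquad\text{for all }n\ge1.$$

*b) Suppose that $X$ has one type and satisfies (6) with $(1-\eta)G$ in place of $G$, where $\eta\in(0,1)$. Consider any procedure that is exact for all chains on $\mathcal X^+$ with one type that satisfy (6). When run on $X$, it has*
$$E(N\wedge n)\ge\eta K(n)/4\qquad\text{for all }n\ge1 .$$
*In particular, $EN=\infty$.*

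**Proof.** a) We use a discretization familiar from interpolation theory. Put $L_0=0$, and let $L_{j+1}$ be the least $L\ge\max(1,2L_j)$ with $G(L)\le G(L_j)/2$. Take $\delta_j=G(L_j)$, and let $B_j$ consist of the ages below $L_{j+1}$. Then (T) holds, $c(F_j)=1$ and $\ell_j=L_{j+1}$.

Since $1/2\le\Pi(T<L_1)\le L_1/m$, we have $t_j\le3L_{j+1}/(m\delta_j)$. So (4) gives
$$E(N\wedge n)\le3\cdot10^4\sum_j\min\big(n\delta_j,\ L_{j+1}/m\big).$$
Fix $L\ge0$. The indices with $L_{j+1}\le2L$ contribute at most $4L/m$ to the sum. Those with $L_j\ge L$ contribute at most $2nG(L)$. At most one index remains, and it has $L_j<L$ and $L_{j+1}>2L$. For that index, the minimality of $L_{j+1}$ gives $\delta_j<2G(2L)\le2G(L)$. The sum is therefore at most $4(L/m+nG(L))$.

b) Fix $L\ge1$ and $\varepsilon\in(0,1/n]$. Change the regeneration measure so that a cycle starts at $L'$ with probability $\varepsilon$, and from $v_1$ otherwise. The new states then have stationary mass
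$$\gamma=\frac{\varepsilon L}{(1-\varepsilon)m+\varepsilon L}.$$
For $k\ge1$, the new stationary probability of $\{T\ge k\}$ is at most $(1-\eta)G(k)+\gamma1(k<L)$. Thus the new chain satisfies (6) if $\gamma\le\eta G(L-1)$.

Its cycles are obtained from those of $X$ by replacing each one independently with probability $\varepsilon$. Run the procedure on both inputs with the same randomization. The outputs agree unless one of the $N$ cycles read from $X$ is replaced. The output from $X$ is almost surely not a new state, so
$$\gamma\le E\big[1-(1-\varepsilon)^N\big]\le E(N\wedge n)/n .$$

As $\varepsilon$ increases from 0 to $1/n$, $\gamma$ increases continuously from 0 to at least $\frac12\min(1,L/(nm))$. The largest admissible $\varepsilon$ therefore gives
$$E(N\wedge n)\ge\frac\eta2\min\big(nG(L-1),\ L/m\big).$$
Let $L\ge1$ be the least integer with $L/m\ge nG(L)$. Evaluating the minimand in $K(n)$ at $L$ and at $L-1$ gives $K(n)\le2L/m$ and $K(n)\le2nG(L-1)$. This proves the bound. Finally, $K(n)\to\infty$ because $G$ is positive. ■

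For fixed $m$, the order of $K(n)$ is $\log n$ when $G$ is geometric, and $n^{1/(1+b)}$ when $G(L)=(1+L)^{-b}$.

We now consider countable chains, for which $N$ counts states read. Let $G:\mathbb N\to(0,1]$ be nonincreasing, with $G(1)=1$ and $G(x)\to0$. Let $\mathcal C_G$ be the class of irreducible positive recurrent chains on $\mathbb N$ with
$$\pi([x,\infty))\le G(x)\qquad\text{for all }x\ge2. \tag{7}$$
Condition (T) holds with $B_j=\{x:G(x)>2^{-j-1}\}$ and $\delta_j=2^{-j}$. Let $u_x$ be the probability that a tour visits $x$, and put
$$h_x=\frac1{\pi(1)u_x},\qquad H_j=\max_{x\in B_j}h_x .$$
For $x\ne1$, $h_x$ is the mean time to go from 1 to $x$ and back. Since $u_x\le\pi(x)/\pi(1)$, we have $h_x\ge1/\pi(x)$.

**Theorem 5** *a) Algorithm 1 is exact for $\mathcal C_G$, and for every chain in this class*
$$E\psi(N)\le10^4\sum_{j\ge0}2^{-j}\,\psi\big((3+\log|B_j|)\,H_j\big).$$

*b) Suppose that $X\in\mathcal C_G$ satisfies (7) with $(1-\eta)G$ in place of $G$, where $\eta\in(0,1)$. There is $c_0>0$, depending only on $X$, $G$ and $\eta$, such that every procedure exact for $\mathcal C_G$, when run on $X$, has*
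$$E\psi(N)\ge c_0\sum_{j\ge0}2^{-j}\,\psi(H_j).$$

*c) Suppose in addition that $G(x)=O(x^{-b})$ for some $b>0$. Put $r^*=\sup\{r\ge0:\sum_j2^{-j}H_j^r<\infty\}$. On $X$, Algorithm 1 has $EN^r<\infty$ for $0<r<r^*$, and every procedure exact for $\mathcal C_G$ has $EN^r=\infty$ for $r>r^*$ and for $r=1$.*

**Proof.** a) Let $u=\min_{x\in B_j}u_x$. For $F=B_j$, a union bound gives $P(\kappa>k)\le\min(1,|B_j|e^{-uk})$. Hence $E\kappa\le1+(1+\log|B_j|)/u$, and $c(B_j)\le(2+\log|B_j|)H_j$. Also $m=\ell_j=1$. If $x\in D_j$, then $2^j\le1/\pi(x)\le H_j$. So $t_j\le(3+\log|B_j|)H_j$ whenever $D_j\neq\emptyset$, and Theorem 2 applies.

b) Let $\xi_y$ be the number of visits to $y$ in a tour, so that $\pi(y)=\pi(1)E\xi_y$. The tour length is integrable and $u_x\to0$. Hence there is $x_0\ge2$ such that
$$\pi(1)\sum_yE(\xi_y;\ \xi_x=0)\ge1-\eta/2\qquad\text{for }x\ge x_0. \tag{8}$$
Fix such an $x$. We construct two chains in $\mathcal C_G$ that rarely visit $x$ but give it different stationary masses.

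For $z\in(0,1)$ and $y\ne1$, let $e(y)=E_yz^{\zeta}$, where $\zeta$ counts the visits to $x$, including time zero, before the chain hits 1. Put $e(1)=1$ and
$$Q(y,y')=P(y,y')\,e(y')/Pe(y).$$
This kernel is irreducible. For $y\ne1$ we have $e(y)=z^{1(y=x)}Pe(y)$. Multiplying along a tour shows that the tour law of $Q$ has density $z^{\xi_x}/Ez^{\xi_x}$ with respect to that of $P$. Hence $Q$ is positive recurrent, with invariant measure
$$\nu(y)=\pi(1)\,E(z^{\xi_x}\xi_y)\le\pi(y).$$
By (8), $\sum_{y\ne x}\nu(y)\ge1-\eta/2$. Also $\nu(x)\to0$ as $z\to0$.

Put $\gamma=\eta G(x)/2$, and take $z$ so small that $\nu(x)<\gamma$. Let $Q'$ agree with $Q$, except that at $x$ it holds with probability $1-\nu(x)/\gamma$ and otherwise takes a $Q$-step. Its invariant measure is $\nu$ with $\nu(x)$ replaced by $\gamma$. For both chains and all $y\ge2$, the stationary mass of $[y,\infty)$ is at most
$$\frac{(1-\eta)G(y)+\gamma\,1(y\le x)}{1-\eta/2}\le G(y).$$
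So both belong to $\mathcal C_G$. Under $Q$, the stationary mass of $x$ tends to zero with $z$. Under $Q'$, it is at least $\gamma/(1+\gamma)\ge\eta G(x)/3$.

As $z\to0$, both tour laws converge in total variation to the law of a tour of $X$ conditioned to avoid $x$. Let $P^0$ describe the procedure run on iid tours with this limiting law. Whether $N\le k$, and the output in that case, depend only on the randomization and the first $k$ tours. Exactness for $Q$ and for $Q'$ therefore gives, respectively,
$$P^0(N\le k,\ \text{output}=x)=0,\qquad P^0(N\le k,\ \text{output}\ne x)\le1-\eta G(x)/3 .$$
The first $k$ tours of $X$ avoid $x$ with probability $(1-u_x)^k$. Consequently,
$$P(N>k)\ge(1-u_x)^k\,\eta G(x)/3\qquad\text{for }k\ge0,\ x\ge x_0. \tag{9}$$

Taking $k=\lfloor1/(2u_x)\rfloor$ gives $P(N\ge\pi(1)h_x/2)\ge\eta G(x)/6$. For the finitely many $x<x_0$, use $P(N\ge1)\ge\eta G(x_0)/3$, which also follows from (9). We obtain $a\in(0,1]$, independent of the procedure, with $P(N\ge ah_x)\ge aG(x)$ for all $x$. In particular,
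$$P(N\ge aH_j)\ge a2^{-j-1}\qquad\text{for all }j.$$
The decreasing rearrangement of $N$ is thus at least $aH_j$ on $(a2^{-j-2},a2^{-j-1})$. These intervals are disjoint and $\psi(aH_j)\ge a\psi(H_j)$. The bound follows with $c_0=a^2/4$.

c) Infinitely many $D_j$ are nonempty, and $H_j\ge2^j$ for these $j$. So $r^*\le1$, and b) gives $EN=\infty$. Together with b) for $\psi(t)=t^r$, $r\le1$, this proves the negative assertion. If $r<r'<r^*$, then $H_j=O(2^{j/r'})$. The assumption on $G$ gives $\log|B_j|=O(j+1)$. The series in a) therefore converges for $\psi(t)=t^r$. ■

We do not determine how much of the logarithmic factor in a) is needed for a given chain.

## 4 Minorization and Drift Conditions

On a general state space, (T) involves the age as well as the type. This section bounds both in terms of $\pi$. For the chain started at $x$, let $\tau$ be the time of the first regeneration of any type. For a measurable set $A$, put
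$$\Gamma(A)=\sup_{x\in A}E_x\sum_{k<\tau}1(X_k\in A).$$

**Lemma 6** *For every measurable $A$ and every $L\ge1$,*
$$\Pi(T\ge L)\le\pi(A^c)+\Gamma(A)/L .$$

**Proof.** The part of $\{T\ge L\}$ where the state lies outside $A$ has mass at most $\pi(A^c)$. By (2), the other part has mass
$$\frac1m\,E_\mu\sum_{L\le k<\tau}1(X_k\in A).$$
Apply the strong Markov property at the first visit to $A$ in $[L,\tau)$. This bounds the expectation by $\mu(\tau>L)\,\Gamma(A)$. Markov's inequality gives $\mu(\tau>L)\le m/L$. ■

The next result uses no drift condition.

**Proposition 7** *Suppose that we know sets $A_j$, finite sets of types $J_j$, integers $n_j\ge1$, and numbers $b_j>0$ and $\varepsilon_j\to0$, such that*

- *$\pi(A_j^c)\le\varepsilon_j$;*
- *$P_x(\tau\le n_j)\ge b_j$ for $x\in A_j$;*
- *$s_i=0$ on $A_j$ for $i\notin J_j$.*

*Then (T) holds.*

**Proof.** Select the first visit to $A_j$, then the first visit at least $n_j$ steps later, and so on. With conditional probability at least $b_j$, a selected visit before $\tau$ is the last one before $\tau$. Each selected visit accounts for at most $n_j$ visits. Hence $\Gamma(A_j)\le n_j/b_j$, and Lemma 6 gives
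$$\Pi(T\ge L)\le\varepsilon_j+\frac{n_j}{b_jL}.$$
By (2) and $\sum_is_i\le1$, for every $l$ we also have
$$\Pi(\Theta\notin J_l,\ T<L)\le L\sum_{i\notin J_l}\pi(s_i)\le L\varepsilon_l .$$
Choosing first $j$, then $L$ and then $l$ makes the mass outside the finite set $J_l\times\{0,\dots,L-1\}$ smaller than any prescribed positive number. ■

For example, partition $\mathbb R^d$ into cells $C_i$ with $\pi(C_i)>0$, so that each bounded set meets finitely many cells. Suppose that $P(x,\cdot)\ge\lambda_iv_i$ on $C_i$, with $\lambda_i>0$ known, and that we know a bound $\int|x|\,\pi(dx)\le M$. Proposition 7 then applies with $s_i=\lambda_i1_{C_i}$, $A_j=\{|x|\le j\}$, $n_j=1$ and $\varepsilon_j=M/j$. No estimate of the time needed to pass between cells is required. When the densities can be evaluated, regenerations can be identified after each step, as in Mykland, Tierney and Yu (1995).

When a drift condition is available, any unbounded drift rate is enough.

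**Proposition 8** *Suppose that there is one type, with $s_1=\lambda1_C$, and that*
$$PV\le V-f(V)+b1_C, \tag{10}$$
*where $V:\mathcal X\to[0,\infty)$ and $f\ge1$ is nondecreasing. Suppose that $f$, $b$ and $\lambda$ are known. If $f$ is unbounded, then (T) holds. If $f\equiv1$ and $b>1$, then no procedure is exact for all chains satisfying (10), even with $\mathcal X=\mathbb N$, $V(x)=x$, $C=\{1\}$ and $\lambda=1$.*

**Proof.** Theorem 14.3.7 of Meyn and Tweedie (1993) states that, for a positive recurrent chain, $PV\le V-f_1+f_2$ implies $\pi(f_1)\le\pi(f_2)$ when $V,f_1,f_2$ are finite and non-negative. Hence $\pi(V>u)\le b/f(u)$.

Each visit to $C$ ends the cycle with probability $\lambda$, so there are $1/\lambda$ visits to $C$ before $\tau$ on average. Summing (10) along the path up to $\tau\wedge n$, taking expectations and letting $n\to\infty$ gives $E_x\tau\le V(x)+b/\lambda$. Lemma 6 with $A=\{V\le u\}$ now yields
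$$\Pi(T\ge L)\le\frac b{f(u)}+\frac{u+b/\lambda}{L}.$$
If $f$ is unbounded, this tends to zero with $u=\sqrt L$.

For the second assertion, every countdown chain with mean cycle length at most $b$ satisfies (10) with the stated choices. These cycle lengths are not uniformly integrable, and the unit mass at 1 has slack for $\phi(k)=k/b$. The proof of Theorem 3 a) uses only countdown chains, so it applies to this class. ■

**Remark** The case $f\equiv1$ is the first-moment drift condition in Proposition 3 of Blanchet and Meng (2005). Proposition 8 shows that this condition alone does not permit exact sampling from a trajectory, while a drift rate that grows without bound, however slowly, does.

## References

[1] Asmussen, S., Glynn, P. W. and Thorisson, H. (1992). Stationarity detection in the initial transient problem. *ACM Trans. Model. Comput. Simul.* **2**, 130–157.

[2] Blanchet, J. and Meng, X. (2005). Exact sampling, regeneration and minorization conditions. Preprint.

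[3] Connor, S. B. and Kendall, W. S. (2007). Perfect simulation for a class of positive recurrent Markov chains. *Ann. Appl. Probab.* **17**, 781–808.

[4] Flegal, J. M. and Herbei, R. (2012). Exact sampling for intractable probability distributions via a Bernoulli factory. *Electron. J. Stat.* **6**, 10–37.

[5] Huber, M. (2016). Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.* **25**, 577–591.

[6] Jacob, P. E. and Thiery, A. H. (2015). On nonnegative unbiased estimators. *Ann. Statist.* **43**, 769–784.

[7] Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* **4**, 213–219.

[8] Kendall, W. S. (2004). Geometric ergodicity and perfect simulation. *Electron. Commun. Probab.* **9**, 140–151.

[9] Lee, A., Doucet, A. and Łatuszyński, K. (2014). Perfect simulation using atomic regeneration with application to Sequential Monte Carlo. arXiv:1407.5770.

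[10] Lovász, L. and Winkler, P. (1995). Exact mixing in an unknown Markov chain. *Electron. J. Combin.* **2**, R15.

[11] Meyn, S. P. and Tweedie, R. L. (1993). *Markov Chains and Stochastic Stability.* Springer, London.

[12] Murdoch, D. J. and Green, P. J. (1998). Exact sampling from a continuous state space. *Scand. J. Statist.* **25**, 483–502.

[13] Mykland, P., Tierney, L. and Yu, B. (1995). Regeneration in Markov chain samplers. *J. Amer. Statist. Assoc.* **90**, 233–241.

[14] Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* **43**, 309–318.

[15] Propp, J. G. and Wilson, D. B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms* **9**, 223–252.

[16] Propp, J. G. and Wilson, D. B. (1998). How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph. *J. Algorithms* **27**, 170–217.
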